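# Incremental Learning-to-Learn with Fast Rates and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incremental learning-to-learn, a learner visits $T$ tasks in turn, sees $n$ examples of each, and must prepare for a new task without keeping the data. We study its excess transfer risk over Ridge Regression run with the best positive semidefinite matrix of trace at most $1/\lambda$. Denevi, Ciliberto, Stamos and Pontil stated a bound of order $\lambda^{-1}(\sqrt{\|C_\rho\|_\infty/n}+1/\sqrt T)$, where $C_\rho$ is the input covariance. We give an efficient incremental algorithm which achieves, up to logarithms, $\lambda^{-1}n^{-3/4}(\|C_\rho\|_\infty+1/T)$. With a different tuning it achieves $(\lambda n^2)^{-2/5}+(\lambda nT)^{-2/3}$ for every covariance. The bounds hold with high probability, are dimension free, and assume only bounded data. In an explicit range of $T$ we determine the minimax excess transfer risk up to logarithms, and our algorithm attains it. The algorithm leaves the class with which it competes, and we prove that this is necessary.

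## 1 INTRODUCTION

Learning-to-learn (LTL) uses datasets from past tasks to build a learning algorithm for new tasks drawn from the same environment [3]. A basic instance is Ridge Regression with a shared linear representation, encoded by a matrix of trace at most $1/\lambda$ [15]. When tasks arrive in a stream, one would like to process each dataset once and then discard it.

Denevi et al. [9] proposed a projected stochastic gradient method for this problem. Their main theorem bounds the excess transfer risk, with probability $1-\delta$, by

$$
\frac{4\sqrt{2\pi}\,\|C_\rho\|_\infty^{1/2}}{\sqrt n}\,\frac{1+\sqrt\lambda}{\lambda}+\frac{4\sqrt2}{\lambda\sqrt T}+\sqrt{\frac{8\log(2/\delta)}{T}} .\tag{1}
$$

This has the same order as the batch bound of Maurer [15]. Oneto et al. [18] sharpened the batch analysis, essentially multiplying the middle term by the square root of the norm of the empirical covariance. Later incremental methods [6, 10, 11] use convex objectives based on the regularized or constrained within-task problem. All these rates are of order $n^{-1/2}+T^{-1/2}$.

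Better dependence on $T$ is known in other settings. Riou et al. [19] obtain a $1/T$ term for Gibbs posteriors, in an oracle inequality with leading constant larger than one. Terms that depend on the total sample size $nT$ are known for multitask learning, where there is no new task [16], and for well-specified models with diverse tasks [12].

The main contribution of this paper is an incremental algorithm which improves the exponents of $n$, $T$ and $\|C_\rho\|_\infty$ in Eq. (1), with the same benchmark and no additional assumption. We also prove a lower bound for all meta algorithms, including batch methods of unlimited running time. In an explicit range of $T$, the two results identify the minimax rate over environments with $\|C_\rho\|_\infty\le\gamma$ as

$$
\min\Big\{\frac1{(\lambda nT)^{2/3}},\ \frac{\gamma^{1/4}}{\lambda(nT)^{3/4}},\ \frac1{\lambda^2nT}\Big\},
$$

up to logarithms. These exponents come from the shrinkage bias of the benchmark. The upper bound uses this bias to pay for a convex relaxation, and the lower bound shows that nothing more can be gained from it.

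We use several known ideas. The regularized risk serves as a meta objective in [10, 11]. Adding a task-specific correction to a shared structure is common in robust multitask learning, see [13] and the references there. Our update is a form of matrix exponentiated gradient [20], and a new task is solved by online Ridge Regression [2, 22] combined with exponential weights [8].

Sec. 2 sets up the problem and Sec. 3 describes the algorithm. Sec. 4 contains the upper bound, Sec. 5 the lower bounds and the comparison with batch methods, and Sec. 6 some open questions. The appendix contains the proofs not given in the text.

## 2 PROBLEM FORMULATION

A task is a distribution $\mu$ of pairs $(x,y)\in\mathbb R^d\times\mathbb R$. We assume throughout that $\|x\|\le1$ and $|y|\le1$, which includes the case $y\in[0,1]$ of [9]. The risk of a predictor $f$ is $\mathcal R_\mu(f)=\mathbb E_\mu(y-f(x))^2$, and $\mathcal R_Z(f)$ is its average loss on a dataset $Z=(x_i,y_i)_{i=1}^n$. Vectors are identified with linear predictors. For matrices, $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$ and $\|\cdot\|_p$ is the Schatten $p$-norm. The symbol $\lesssim$ hides a universal constant.

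### 2.1 Ridge Regression with a Linear Representation

Let $X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$ collect the inputs and outputs of $Z$. For $D\succeq0$, Ridge Regression returns

$$
A_D(Z)=\operatorname*{argmin}_{w\in\operatorname{Ran}(D)}\big\{\mathcal R_Z(w)+w^\top D^\dagger w\big\}=D\,g_Z(D),\qquad g_Z(D)=X^\top(XDX^\top+nI)^{-1}\mathbf y .
$$

Put $K_D=XDX^\top/n$ and $u=\mathbf y/\sqrt n$, so that $\|u\|\le1$ and $\operatorname{tr}K_I\le1$. The training error and the optimal value of this problem are, respectively,

$$
\mathcal L_Z(D)=u^\top(I+K_D)^{-2}u,\qquad \Lambda_Z(D)=u^\top(I+K_D)^{-1}u .
$$

### 2.2 Learning the Representation

An environment $\rho$ is a distribution over tasks. We observe independent datasets $Z_1,\dots,Z_T$, with $\mu_t\sim\rho$ and $Z_t\sim\mu_t^n$. We write $\mathbb E_Z$ for the expectation over a fresh pair $\mu\sim\rho$, $Z\sim\mu^n$, and set $C_\rho=\mathbb E_{\mu\sim\rho}\mathbb E_\mu[xx^\top]$. The transfer risk and the benchmark are those of [9]:

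$$
\mathcal E(D)=\mathbb E_Z\,\mathcal R_\mu(A_D(Z)),\qquad D_*\in\operatorname*{argmin}_{D\in\mathfrak D_\lambda}\mathcal E(D),\qquad \mathfrak D_\lambda=\{D\succeq0:\operatorname{tr}D\le1/\lambda\}.
$$

### 2.3 Training Error versus Regularized Risk

The method of [9] minimizes $\mathbb E_Z\mathcal L_Z$, and the proof of Eq. (1) uses the convexity of $\mathcal L_Z$ asserted in [9, Prop. 1]. That assertion fails in general. For $n=d=2$, $X=I$, $\mathbf y=(1,1)^\top$ and $t\ge1$,

$$
\mathcal L_Z\begin{pmatrix}1&1\\1&t\end{pmatrix}=2\,\frac{(t+1)^2+4}{(3t+5)^2}.
$$

This equals $1/5$ at $t=5$ and tends to $2/9>1/5$, whereas a bounded convex function on a half-line is nonincreasing. We compare with Eq. (1) as stated, but use no result of [9]. We work with $\Lambda_Z$, which is convex.

## 3 ONLINE LEARNING-TO-LEARN

The method has two parts. A meta algorithm learns a matrix from the stream of tasks, and a within-task algorithm applies this matrix to a new task. In both, a task which is poorly served by $D$ may replace it with $D+\alpha I$.

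### 3.1 Minimizing a Convex Surrogate

For $\tau>0$, define

$$
F_Z(D)=\inf_{\alpha\ge0}\Big\{\Lambda_Z(D+\alpha I)+\frac{\tau^2\alpha}{4}\Big\},\qquad \mathcal F(D)=\mathbb E_ZF_Z(D).
$$

In computations, $\alpha$ is taken from the grid $\mathcal G=\{0,1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, by a rule similar to the discrepancy principle [17].

**Proposition 1 (Properties of the Surrogate).** *Fix a dataset $Z$ and $D\succeq0$.*

1. *$\Lambda_Z$ and $F_Z$ are convex on the positive semidefinite matrices, and $\|g_Z(D)\|\le1$.*
2. *For all $U\succeq0$, $\ \Lambda_Z(D)\le\Lambda_Z(U)+g_Z(D)^\top(U-D)\,g_Z(D)$.*
3. *Let $\sigma\ge1/(2\sqrt n)$. There is a smallest $\alpha\in\mathcal G$ for which $g=g_Z(D+\alpha I)$ satisfies $\|g\|\le\sigma$. For this $\alpha$ and all $U\succeq0$,*
$$
\Lambda_Z(D+\alpha I)+\frac{\sigma^2\alpha}4\le\Lambda_Z(U)+g^\top(U-D)\,g .
$$

The last point lets us work with gradients $gg^\top$ of norm at most $\tau^2$. We will take $\tau^2$ of order $1/n$, up to a logarithm, and this is how $T$ is replaced by $nT$ in the bounds. In Algorithm 1, $(\cdot)_+$ sets the negative eigenvalues of a symmetric matrix to zero.

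> **Algorithm 1** (Meta algorithm)
>
> **Input:** number of tasks $T$, budget $B>0$, threshold $\tau\ge n^{-1/2}$.
>
> **Initialization:** $M_1=0$.
>
> **For** $t=1$ to $T$:
>
> 1. Set $D_t=\frac BT(e^{M_t}-I)$ and receive $Z_t$.
> 2. Set $g_t=g_{Z_t}(D_t+\alpha_tI)$, where $\alpha_t$ is the smallest element of $\mathcal G$ giving $\|g_t\|\le\tau$.
> 3. Set $P_t=g_tg_t^\top/\tau^2$ and $M_{t+1}=(M_t+P_t-\eta_tI)_+$, where $\eta_t\ge0$ is the smallest number giving $\operatorname{tr}(e^{M_{t+1}}-I)\le5T$.
>
> **Return** $\bar D_T=\frac1T\sum_{t=1}^TD_t$.

Every $D_t$, and hence $\bar D_T$, is positive semidefinite with trace at most $5B$.

### 3.2 Learning a New Task

Let $D\succeq0$ and $D_\alpha=D+\alpha I$. Let $X_{<i},\mathbf y_{<i}$ contain the first $i-1$ examples of the new dataset $Z$. For $\alpha\in\mathcal G$, put $f_{1,\alpha}=0$ and, for $2\le i\le n$,

$$
f_{i,\alpha}(x)=\operatorname{clip}_{[-1,1]}\Big(x^\top D_\alpha X_{<i}^\top\big(X_{<i}D_\alpha X_{<i}^\top+nI\big)^{-1}\mathbf y_{<i}\Big).
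$$

Give each nonzero $\alpha\in\mathcal G$ the prior weight $\pi_\alpha=1/(4T\alpha)$, and give the remaining mass $\pi_0\ge1-1/(2T)$ to $\alpha=0$. The within-task algorithm is

$$
\tilde A_D(Z)=\frac1n\sum_{i=1}^nf_i,\qquad f_i=\sum_{\alpha\in\mathcal G}p_{i,\alpha}f_{i,\alpha},\qquad p_{i,\alpha}\propto\pi_\alpha\exp\Big(-\frac18\sum_{j<i}\big(y_j-f_{j,\alpha}(x_j)\big)^2\Big),
$$

where $\sum_\alpha p_{i,\alpha}=1$. Its transfer risk is $\tilde{\mathcal E}(D)=\mathbb E_Z\,\mathcal R_\mu(\tilde A_D(Z))$.

## 4 THEORETICAL ANALYSIS

Our main result holds for every environment and every dimension. Write $\ell=\log(4T)\log(12T/\delta)$.

**Theorem 2 (Online LTL Bound).** *Let $\lambda,s>0$, and run Algorithm 1 with $B=(s+2)/\lambda$ and $\tau^2=192\log(4T)/n$. For any $\delta\in(0,1]$, with probability at least $1-\delta$ over $Z_1,\dots,Z_T$,*

$$
\tilde{\mathcal E}(\bar D_T)-\mathcal E(D_*)\le
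\frac{\mathbf 1\{s<1/\lambda\}}{4s^2}\min\Big\{1,\frac{\|C_\rho\|_\infty}{\lambda s}\Big\}
+\frac{20\min\{B\|C_\rho\|_\infty,\sqrt B\}}{n}
+\frac{960\,(B+1)\,\ell}{nT}.
$$

The following choices of $s$ require no knowledge of the environment.

**Corollary 3 (Explicit Rates).** *Let $\lambda\le1$ and $\Delta=\tilde{\mathcal E}(\bar D_T)-\mathcal E(D_*)$. Each of the following holds with probability at least $1-\delta$.*

*(a) For $s=n^{1/4}$,*
$$\Delta\lesssim\frac1{\lambda n^{3/4}}\Big(\|C_\rho\|_\infty+\frac\ell T\Big).$$

*(b) For $s=\min\{(\lambda n^2)^{1/5},(\lambda nT)^{1/3}\}$,*
$$\Delta\lesssim\frac1{(\lambda n^2)^{2/5}}+\frac{\ell}{(\lambda nT)^{2/3}}.$$

*(c) For $s=1/\lambda$,*
$$\Delta\lesssim\frac{\min\{1,\|C_\rho\|_\infty/\lambda\}}{\lambda n}+\frac\ell{\lambda^2nT}.$$

We discuss these rates in Sec. 5. The rest of this section reduces their proof to three propositions.

### 4.1 Error Decomposition

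Let $U=(s+2)D_*$, so that $\operatorname{tr}U\le B$. Then

$$
\tilde{\mathcal E}(\bar D_T)-\mathcal E(D_*)=
\underbrace{\tilde{\mathcal E}(\bar D_T)-\mathcal F(\bar D_T)}_{\text{generalization error}}
+\underbrace{\mathcal F(\bar D_T)-\mathbb E_Z\Lambda_Z(U)}_{\text{optimization error}}
+\underbrace{\mathbb E_Z\Lambda_Z(U)-\mathcal E(D_*)}_{\text{relaxation error}} .\tag{2}
$$

Our bounds on the first two terms grow with $s$, and our bound on the third decreases.

### 4.2 Bounding the Generalization Error

Because the square loss is curved, the cost of using $D$ is $\log\det(I+K_D)/n$. This determinant can be controlled either through the covariance or through $\operatorname{tr}D$ alone.

**Proposition 4 (Generalization Error Bound).** *If $\tau^2=192\log(4T)/n$, then for every $D\succeq0$,*

$$
\tilde{\mathcal E}(D)\le\mathcal F(D)+\frac4n\min\big\{\langle D,C_\rho\rangle,\sqrt{\operatorname{tr}D}\big\}+\frac8{nT}.
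$$

### 4.3 Bounding the Optimization Error

Algorithm 1 has a constant step size, so its regret bound is multiplicative, as is usual for multiplicative weights [1, 20].

**Lemma 5 (Regret Bound for Algorithm 1).** *For every sequence of datasets and every $V\succeq0$ with $\operatorname{tr}V\le5B$,*

$$
\sum_{t=1}^T\langle V,P_t\rangle\le(e-1)\sum_{t=1}^T\langle D_t,P_t\rangle+B+5B\log(6T).
$$

Taking $V=5U$ absorbs both the factor $e-1$ and the factors lost in passing to expectations. No term of order $T^{-1/2}$ arises.

**Proposition 6 (Optimization Error Bound).** *Let $\tau\ge n^{-1/2}$ and fix $U\succeq0$ with $\operatorname{tr}U\le B$. With probability at least $1-\delta$,*

$$
\mathcal F(\bar D_T)-\mathbb E_Z\Lambda_Z(U)\le\frac{5\tau^2B\log(12T/\delta)}T .
$$

### 4.4 Bounding the Relaxation Error

At a given matrix, $\Lambda_Z$ can exceed $\mathcal L_Z$ by a constant. Enlarging the matrix by a factor $s+2$ reduces this gap at the rate $s^{-2}$ or faster.

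**Proposition 7 (Relaxation Error Bound).** *For every $D\in\mathfrak D_\lambda$ and $s>0$,*

$$
\mathbb E_Z\Lambda_Z((s+2)D)-\mathcal E(D)\le\frac{\mathbf 1\{s<1/\lambda\}}{4s^2}\min\Big\{1,\frac{\|C_\rho\|_\infty}{\lambda s}\Big\}.
$$

**Proof of Theorem 2 and Corollary 3.** Insert Props. 4, 6 and 7 in Eq. (2), and use $\operatorname{tr}\bar D_T\le5B$ and $\langle\bar D_T,C_\rho\rangle\le5B\|C_\rho\|_\infty$. This gives the theorem. If $s\ge1$ and $\lambda\le1$, then $B+1\le4s/\lambda$, and the corollary follows by substitution. The case $s<1$ occurs only in (b), where the claim is then trivial because $\Delta\le4$. ∎

## 5 ONLINE LTL VERSUS BATCH LTL

We now ask how much could be gained by storing all the data and ignoring running time.

### 5.1 Statistical Comparison

A *batch learner* is any, possibly randomized, map from $Z_1,\dots,Z_T$ and the new dataset $Z\sim\mu^n$ to a predictor $\hat f$, linear or not. Define the minimax excess transfer risk

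$$
\mathfrak M(\gamma)=\inf_{\hat f}\ \sup_{\rho:\ \|C_\rho\|_\infty\le\gamma}\ \big\{\mathbb E\,\mathcal R_\mu(\hat f)-\mathcal E(D_*)\big\}.
$$

**Theorem 8 (Minimax LTL Bound).** *Let $1/(nT)\le\lambda\le1$, $\ 1/T\le\gamma\le1$ and $d\ge66nT$. Put*

$$
s_*=\min\big\{(\lambda nT)^{1/3},\ (\gamma nT)^{1/4},\ 1/\lambda\big\},
$$

*and assume that $T\le\max\{1/\gamma,\sqrt{s_*/\lambda}\}$. Then*

$$
\frac{s_*}{\lambda nT}\ \lesssim\ \mathfrak M(\gamma)\ \lesssim\ \frac{s_*}{\lambda nT}\log^2(4T).
$$

*The upper bound is attained, in every dimension, by the method of Theorem 2 with $s=s_*$.*

The two extreme values of $\gamma$ give the following rates, up to logarithms.

| Environments | Range of $T$ | Minimax rate |
|---|---|---|
| All ($\gamma=1$) | $T\le\min\{(n/\lambda^2)^{1/5},\,1/\lambda\}$ | $\min\{(\lambda nT)^{-2/3},\ (\lambda^2nT)^{-1}\}$ |
| High dimensional ($\gamma=1/T$) | No upper limit | $\min\{(\lambda nT)^{-2/3},\ (\lambda n^{3/4}T)^{-1},\ (\lambda^2nT)^{-1}\}$ |

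In the first row the rate depends on $n$ and $T$ only through $nT$. In that range, splitting a sample among many tasks therefore costs only logarithmic factors.

### 5.2 Statistical Considerations

Up to constants, Corollary 3(a) multiplies the first term of Eq. (1) by $\|C_\rho\|_\infty^{1/2}n^{-1/4}$ and the second by $\ell\,n^{-3/4}T^{-1/2}$. It has no separate confidence term.

Without information on $C_\rho$, Eq. (1) guarantees excess risk $\epsilon$ when $n$ and $T$ are both of order $(\lambda\epsilon)^{-2}$, for a total of $(\lambda\epsilon)^{-4}$ examples. By Corollary 3(b), it suffices to have about $\lambda^{-1/2}\epsilon^{-5/4}$ examples per task and $\lambda^{-1}\epsilon^{-3/2}$ in total, up to logarithms.

Unlike the method of [9], ours does not return an element of $\mathfrak D_\lambda$. No method which does so can attain our rates.

**Proposition 9 (Lower Bound within $\mathfrak D_\lambda$).** *Let $\lambda\le1$, $d\ge9/\lambda^2$ and $n,T\ge1$. For every rule that maps $Z_1,\dots,Z_T$ to some $\hat D\in\mathfrak D_\lambda$, there is an environment with $\|C_\rho\|_\infty\le1/T$ on which*

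$$
\mathbb E\,\mathcal E(\hat D)-\mathcal E(D_*)\ge\frac1{32}\min\Big\{1,\frac1{\lambda T}\Big\}.
$$

For $T\ge1/\lambda$, this exceeds the bound of Corollary 3(a) on the same environment by a factor of order $n^{3/4}/\ell$.

One may prefer to keep ordinary Ridge Regression on the new task and relax only the trace constraint. For fixed $\lambda$, this still squares the rate in Eq. (1), up to a logarithm.

**Proposition 10 (Ordinary Ridge Regression).** *Let $\lambda\le1$ and run Algorithm 1 with $B=(2+1/\lambda)/\lambda$ and $\tau=2$. With probability at least $1-\delta$,*

$$
\mathcal E(\bar D_T)-\mathcal E(D_*)\lesssim\frac{\|C_\rho\|_\infty}{\lambda^4n}+\frac{\log(12T/\delta)}{\lambda^2T}.
$$

### 5.3 Computational Considerations

**Memory.** Between tasks, Algorithm 1 keeps two $d\times d$ matrices: $M_t$ and the running sum of the $D_t$.

**Time.** Since $g_Z(D)=(X^\top XD+nI)^{-1}X^\top\mathbf y$, step 2 solves $O(\log 2n)$ linear systems. Step 3 needs one eigendecomposition, as does the projection in [9]. Its constraint is piecewise linear in $e^{-\eta_t}$, so $\eta_t$ is found exactly by sorting the eigenvalues. The total cost is $O(nd^2+d^3\log2n)$ per task. On a new task, rank-one updates compute $\tilde A_D(Z)$ in $O(nd^2\log2n)$ operations.

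## 6 CONCLUSION AND FUTURE WORK

An incremental learner can compete with the best trace-bounded Ridge Regression at rates polynomially faster than Eq. (1) in both $n$ and $T$. In the range of Theorem 8, no batch learner improves on it by more than logarithmic factors.

For larger $T$, the middle term of Theorem 2 dominates the last one, and we do not claim that it is optimal. It is open whether a polynomial-time method can replace $(\lambda n^2)^{-2/5}$ by $(\lambda n^2)^{-1/2}$. Also, some of our hard environments use negative outputs (see the remark in Appendix E), so part of the minimax rate may change for outputs in $[0,1]$. We have not optimized the constants or evaluated the method empirically.

# APPENDIX

## A PROOF OF PROPOSITION 1

**Points 1 and 2.** We have

$$
\Lambda_Z(D)=\max_{r\in\mathbb R^n}\Big\{2u^\top r-\|r\|^2-\tfrac1n\,r^\top XDX^\top r\Big\}.
$$

Thus $\Lambda_Z$ is a maximum of affine functions of $D$, and $F_Z$ is a partial infimum of a jointly convex function. Both are convex. The maximizer $r=(I+K_D)^{-1}u$ satisfies $X^\top r/\sqrt n=g_Z(D)$, whence $\|g_Z(D)\|\le\|r\|\le1$. Using this same $r$ in the formula for $\Lambda_Z(U)$ gives point 2.

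**Point 3.** Let $S=I+K_D$. Let $\kappa_j\in[0,1]$ be the eigenvalues of $S^{-1/2}K_IS^{-1/2}$, and let $\zeta_j$ be the coordinates of $S^{-1/2}u$ in a corresponding orthonormal eigenbasis. Then $\sum_j\zeta_j^2\le1$ and

$$
\Lambda_Z(D+\alpha I)=\sum_j\frac{\zeta_j^2}{1+\alpha\kappa_j},\qquad
\|g_Z(D+\alpha I)\|^2=-\frac{d}{d\alpha}\Lambda_Z(D+\alpha I)=\sum_j\frac{\zeta_j^2\kappa_j}{(1+\alpha\kappa_j)^2}.
$$

The last sum is at most $1/(4\alpha)$, which is at most $\sigma^2$ at the largest grid point. So the required $\alpha$ exists.

Suppose $\alpha>0$, and let $\alpha'$ be the preceding grid point. Then $1+\alpha\kappa_j\le2(1+\alpha'\kappa_j)$ for all $j$, so $\|g\|^2\ge\frac14\|g_Z(D+\alpha'I)\|^2>\sigma^2/4$. Hence $\alpha\|g\|^2\ge\alpha\sigma^2/4$, and this also holds when $\alpha=0$. Point 2 at $D+\alpha I$ reads

$$
\Lambda_Z(D+\alpha I)+\alpha\|g\|^2\le\Lambda_Z(U)+g^\top(U-D)g,
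$$

and the claim follows. ∎

## B PROOF OF PROPOSITION 4

The first two steps are classical, see [2, 22, 23] and [8].

**Online Ridge Regression.** Fix $\alpha\in\mathcal G$ and let $K=K_{D+\alpha I}$, with leading $(i-1)\times(i-1)$ block $K_{<i}$. Define

$$
\varepsilon_i=y_i-K_{i,<i}(I+K_{<i})^{-1}\mathbf y_{<i},\qquad v_i=1+K_{ii}-K_{i,<i}(I+K_{<i})^{-1}K_{<i,i}\ \ge1 .
$$

Successive Schur complements give $\mathbf y^\top(I+K)^{-1}\mathbf y=\sum_i\varepsilon_i^2/v_i$ and $\det(I+K)=\prod_iv_i$. Since $\varepsilon_i$ is the error of $f_{i,\alpha}$ at $x_i$ before clipping,

$$
(y_i-f_{i,\alpha}(x_i))^2\le\min\{\varepsilon_i^2,4\}\le\frac{\varepsilon_i^2}{v_i}+4\Big(1-\frac1{v_i}\Big)\le\frac{\varepsilon_i^2}{v_i}+4\log v_i .
$$

Concavity of $\log\det$ and $\operatorname{tr}K_I\le1$ give $\log\det(I+K)\le\log\det(I+K_D)+\alpha$. Therefore

$$
\sum_i(y_i-f_{i,\alpha}(x_i))^2\le n\Lambda_Z(D+\alpha I)+4\log\det(I+K_D)+4\alpha .\tag{3}
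$$

**Aggregation.** For $|y|\le1$, the function $z\mapsto e^{-(y-z)^2/8}$ is concave on $[-1,1]$. Thus

$$
e^{-(y_i-f_i(x_i))^2/8}\ge\sum_\alpha p_{i,\alpha}e^{-(y_i-f_{i,\alpha}(x_i))^2/8}.
$$

The product over $i$ of the right-hand sides telescopes to $\sum_\alpha\pi_\alpha\exp\big(-\frac18\sum_i(y_i-f_{i,\alpha}(x_i))^2\big)$. So, for every $\alpha\in\mathcal G$,

$$
\sum_i(y_i-f_i(x_i))^2\le\sum_i(y_i-f_{i,\alpha}(x_i))^2+8\log(1/\pi_\alpha).\tag{4}
$$

We have $\log(1/\pi_0)\le1/T$, and $\log(4T\alpha)\le\alpha\log(4T)$ for $\alpha\ge1$. Hence, on the whole grid,

$$
4\alpha+8\log(1/\pi_\alpha)\le12\alpha\log(4T)+\frac8T=\frac{n\tau^2\alpha}{16}+\frac8T .
$$

**Passing to the surrogate.** Apply Prop. 1(3) with $\sigma=\tau/2$ and $U=D+\beta I$. It provides one $\alpha\in\mathcal G$ such that, for all $\beta\ge0$,

$$
\Lambda_Z(D+\alpha I)+\frac{\tau^2\alpha}{16}\le\Lambda_Z(D+\beta I)+\frac{\tau^2\beta}4 .
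$$

Take the infimum over $\beta$ and use Eqs. (3) and (4). For every dataset,

$$
\frac1n\sum_i(y_i-f_i(x_i))^2\le F_Z(D)+\frac4n\log\det(I+K_D)+\frac8{nT}.
$$

The predictor $f_i$ depends only on the first $i-1$ examples. By convexity of the loss, the expectation of the left-hand side is therefore at least $\tilde{\mathcal E}(D)$, as in [7].

Finally, $\log(1+k)\le\min\{k,\sqrt k\}$ for $k\ge0$, so $\log\det(I+K_D)\le\min\{\operatorname{tr}K_D,\operatorname{tr}(K_D^{1/2})\}$. We conclude by noting that $\mathbb E_Z\operatorname{tr}K_D=\langle D,C_\rho\rangle$ and

$$
\operatorname{tr}(K_D^{1/2})=\frac{\|XD^{1/2}\|_1}{\sqrt n}\le\frac{\|X\|_2\|D^{1/2}\|_2}{\sqrt n}\le\sqrt{\operatorname{tr}D}.\qquad∎
$$

## C ANALYSIS OF THE META ALGORITHM

### C.1 Proof of Lemma 5

Consider the convex potential

$$
\Phi(M)=\frac BT\operatorname{tr}(e^M-I-M)-\langle V,M\rangle,\qquad\nabla\Phi(M)=\frac BT(e^M-I)-V .
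$$

Subtracting $I+M$ removes the dependence on the dimension, a device taken from [14].

**Gradient step.** The Golden–Thompson inequality [4] states that $\operatorname{tr}e^{M+P}\le\operatorname{tr}(e^Me^P)$ for symmetric $M$ and $P$. Since $P_t\succeq0$ and $\operatorname{tr}P_t\le1$, we have $e^{P_t}\preceq I+(e-1)P_t$. Using $\frac BTe^{M_t}=D_t+\frac BTI$, we obtain

$$
\Phi(M_t+P_t)-\Phi(M_t)\le(e-1)\langle D_t,P_t\rangle+(e-2)\frac BT-\langle V,P_t\rangle .\tag{5}
$$

**Projection step.** Let $N=M_t+P_t\succeq0$. We claim that $\Phi(M_{t+1})\le\Phi(N)$. If $\eta_t=0$, the two matrices coincide. Otherwise, by minimality of $\eta_t$ and continuity, $D_{t+1}=\frac BT(e^{M_{t+1}}-I)$ has trace exactly $5B$. The matrix $N-M_{t+1}$ is at most $\eta_tI$, and it acts as $\eta_tI$ on the range of $D_{t+1}$. By convexity,

$$
\Phi(N)-\Phi(M_{t+1})\ge\langle D_{t+1}-V,\,N-M_{t+1}\rangle\ge\eta_t(5B-\operatorname{tr}V)\ge0 .
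$$

**Summation.** We have $\Phi(M_1)=0$. The constraint in step 3 gives $M_{T+1}\preceq\log(1+5T)I$, and $e^z-1-z\ge0$ for all $z$. Hence $\Phi(M_{T+1})\ge-5B\log(6T)$. Summing Eq. (5) over $t$ proves the lemma. ∎

### C.2 Proof of Proposition 6

Let $\mathbb E_t$ denote expectation given $Z_1,\dots,Z_{t-1}$. If $\xi_t\in[0,1]$ is a function of $Z_1,\dots,Z_t$, convexity of the exponential gives

$$
\mathbb E_te^{\xi_t}\le e^{(e-1)\mathbb E_t\xi_t},\qquad\mathbb E_te^{-\xi_t}\le e^{-(1-1/e)\mathbb E_t\xi_t}.
$$

Use the first inequality with $\xi_t=\langle D_t,P_t\rangle/(5B)$, and the second with $\xi_t=\langle V,P_t\rangle/(5B)$, where $V=5U$. Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-\delta$, both

$$
\sum_t\langle D_t,P_t\rangle\le(e-1)\sum_t\mathbb E_t\langle D_t,P_t\rangle+5B\log\frac2\delta
$$

and

$$
\Big(1-\frac1e\Big)\sum_t\mathbb E_t\langle V,P_t\rangle\le\sum_t\langle V,P_t\rangle+5B\log\frac2\delta
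$$

hold. Together with Lemma 5, they give

$$
5\Big(1-\frac1e\Big)\sum_t\mathbb E_t\langle U,P_t\rangle\le(e-1)^2\sum_t\mathbb E_t\langle D_t,P_t\rangle+B+5B\log(6T)+5eB\log\frac2\delta .
$$

Both sums are nonnegative, and $(e-1)^2\le3\le5(1-1/e)$. The last three terms add up to at most $15B\log(12T/\delta)$. Therefore

$$
\sum_t\mathbb E_t\langle U-D_t,P_t\rangle\le5B\log(12T/\delta).
$$

By Prop. 1(3) with $\sigma=\tau$, we have $F_{Z_t}(D_t)-\Lambda_{Z_t}(U)\le\tau^2\langle U-D_t,P_t\rangle$. Since $D_t$ depends only on $Z_1,\dots,Z_{t-1}$, the left-hand side has conditional expectation $\mathcal F(D_t)-\mathbb E_Z\Lambda_Z(U)$. Average over $t$ and use the convexity of $\mathcal F$. ∎

## D PROOF OF PROPOSITION 7

We first show that $\mathbb E_Z\mathcal L_Z(D)\le\mathcal E(D)$. Given $\mu$, draw $Z,Z'\sim\mu^n$ independently and let $w=A_D(Z)$, $w'=A_D(Z')$. By optimality of $w$,

$$
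\mathcal R_Z(w)+w^\top D^\dagger w\le\mathcal R_Z(w')+w'^\top D^\dagger w' .
$$

The two penalties lie in $[0,1]$ and have the same distribution, while $\mathbb E\,\mathcal R_Z(w')=\mathbb E\,\mathcal R_\mu(w')$. Taking expectations proves the claim.

Next, $\Lambda_Z((s+2)D)-\mathcal L_Z(D)=u^\top\varphi(K_D)u$, where

$$
\varphi(k)=\frac1{1+(s+2)k}-\frac1{(1+k)^2}=\frac{k(k-s)}{(1+(s+2)k)(1+k)^2}.
$$

For $0\le k\le s$ we have $\varphi(k)\le0$. For $k>s$ we have $\varphi(k)\le(k-s)/(sk^2)\le1/(4s^2)$. Hence

$$
\Lambda_Z((s+2)D)-\mathcal L_Z(D)\le\frac{\mathbf 1\{\operatorname{tr}K_D>s\}}{4s^2}.
$$

The event on the right is impossible if $s\ge1/\lambda$, because $\operatorname{tr}K_D\le1/\lambda$. In general, Markov's inequality bounds its probability by $\langle D,C_\rho\rangle/s\le\|C_\rho\|_\infty/(\lambda s)$. ∎

## E PROOF OF THEOREM 8

### E.1 The Upper Bound

The assumptions give $s_*\ge1$, so $s_*/\lambda\le B$ and $B+1\le4s_*/\lambda$. Whichever of the three expressions defines $s_*$, the first term of Theorem 2 is at most $s_*/(4\lambda nT)$. The condition on $T$ gives $\min\{B\gamma,\sqrt B\}\le B/T$. The algorithm does not depend on $\delta$, so integrating the tail bound yields the bound in expectation.

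### E.2 A Family of Environments

The hard task has one coordinate shared by all inputs and many coordinates carrying a weak signal. A rank-one representation ties them together, so the benchmark recovers the weak coordinates by fitting a single coefficient. A learner must estimate each of them separately.

Put $h=\gamma T\in[1,T]$. Choose reals $m\in[1,T]$, $b\in[0,\frac12]$, $\theta\in(0,\frac14]$ and an integer $q\in[m,d-1]$. Let $a=\min\{1,\sqrt{h/m}\}$ and let $e_0,\dots,e_q$ be orthonormal. For $\omega\in\{\pm1\}^q$, the task $\mu_\omega$ draws $j$ uniformly from $\{1,\dots,q\}$ and returns

$$
x=x^{(j)}=\frac{ae_0+e_j}{\sqrt2},\qquad y=b\pm\tfrac12\quad\text{with probability }\tfrac12\pm\theta\omega_j .
$$

Its regression function $f_\omega(x^{(j)})=b+\theta\omega_j$ is linear, with weight vector

$$
w_\omega=\sqrt2\Big(\frac ba\,e_0+\theta\sum_{j}\omega_je_j\Big),\qquad\|w_\omega\|^2=2\Big(\frac{b^2}{a^2}+q\theta^2\Big).
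$$

The environment $\rho_\omega$ selects $\mu_\omega$ with probability $m/T$, and otherwise the point mass at $(0,0)$, on which Ridge Regression has zero risk. It is admissible, because

$$
C_{\rho_\omega}\preceq\frac mT\Big(a^2e_0e_0^\top+\frac1q\sum_{j\ge1}e_je_j^\top\Big)\preceq\gamma I .
$$

Call $\mathcal R_{\mu_\omega}(f)-\mathcal R_{\mu_\omega}(f_\omega)=\frac1q\sum_j\big(f(x^{(j)})-b-\theta\omega_j\big)^2$ the *error* of $f$.

**Error of the learner.** We follow Assouad's method, see [21]. Let $Q_\omega$ be the law of $(Z_1,\dots,Z_T,Z)$ given that the new task is $\mu_\omega$. Let $Q=Q_\omega$ and $Q'=Q_{\omega'}$, where $\omega_j=1$, $\omega'_j=-1$ and the other coordinates agree. The expected number of datasets drawn from the nontrivial task is $m+1$, so

$$
\mathrm{KL}(Q\,\|\,Q')\le\frac{(m+1)n}q\cdot2\theta\log\frac{1+2\theta}{1-2\theta}\le\frac{32mn\theta^2}q .
$$

For any statistic $z$, pointwise minimization, the Cauchy–Schwarz inequality and Jensen's inequality give, in turn,

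$$
\frac{\mathbb E_Q(z-\theta)^2+\mathbb E_{Q'}(z+\theta)^2}2\ge\theta^2\sum\frac{2QQ'}{Q+Q'}\ge\theta^2\Big(\sum\sqrt{QQ'}\Big)^2\ge\theta^2e^{-\mathrm{KL}(Q\|Q')},
$$

where the sums run over the common finite support. Apply this to $z=\hat f(x^{(j)})-b$ and average over $j$ and $\omega$. The average expected error of any learner is at least

$$
\theta^2\big(1-32mn\theta^2/q\big).\tag{6}
$$

**Error of the benchmark.** Let $D=w_\omega w_\omega^\top/\nu$ with $\nu>0$. Then $A_D(Z)=\hat t\,w_\omega$, where

$$
\hat t-1=\frac{\frac1n\sum_if_\omega(x_i)\big(y_i-f_\omega(x_i)\big)-\nu}{\frac1n\sum_if_\omega(x_i)^2+\nu}.
$$

Suppose that $f_-\le|f_\omega(x^{(j)})|\le f_+$ for all $j$. The average in the numerator has mean zero and variance at most $f_+^2/(4n)$. So the expected error of $A_D$ is at most

$$
f_+^2\,\frac{f_+^2/(4n)+\nu^2}{(f_-^2+\nu)^2}.\tag{7}
$$

Consequently, if $\|w_\omega\|^2/\nu\le1/\lambda$, then $\mathfrak M(\gamma)$ is at least $m/T$ times the difference between (6) and (7).

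### E.3 Choice of the Parameters

Let $c=5000$. In both cases below $q\le65nT$, so the construction fits in $\mathbb R^d$.

**Case 1: $s_*<168c^2$.** Let $L=\lfloor1/\lambda\rfloor\in[1,nT]$ and take

$$
m=\min\{L,T\},\qquad q=32L,\qquad b=0,\qquad\theta^2=\frac L{256mn},\qquad\nu=64\theta^2 .
$$

Then $\theta\le1/16$ and $\|w_\omega\|^2/\nu=L\le1/\lambda$. Expression (6) equals $\frac{255}{256}\theta^2$. Since $f_\pm=\theta$ and $n\theta^2\ge1/256$, expression (7) is at most $\theta^2(64+64^2)/65^2=\frac{64}{65}\theta^2$. Therefore

$$
\mathfrak M(\gamma)\ge\frac{m\theta^2}{100\,T}=\frac L{25600\,nT}\gtrsim\frac{s_*}{\lambda nT}.
$$

**Case 2: $s_*\ge168c^2$.** Let $L=1/(c\lambda)$ and $s=\min\{(nT/L)^{1/3},(nh)^{1/4},L\}$, so that $s\ge s_*/c\ge4$. Take

$$
m=\max\Big\{h,\frac{Ls^3}n\Big\},\qquad q=\lceil64sL\rceil,\qquad\theta^2=\frac{sL}{mn},\qquad b=\frac{s\theta}2,\qquad\nu=\lambda\|w_\omega\|^2 .
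$$

The definition of $s$ gives $h\le m\le T$ and $sm/h\le L$. The definition of $m$ gives $s\theta\le1$. Thus $b\le\frac12$ and $\theta\le b/2\le\frac14$.

We next check that $n\theta^2\ge168$. The assumption on $T$ implies

$$
h\le\sqrt{s_*/\lambda}\qquad\text{and}\qquad hs_*^2\le n .
$$

Indeed, if $T\le1/\gamma$, then $h=1$ and $s_*^4\le n$. Otherwise $h\le T\le\sqrt{s_*/\lambda}$ and $s_*^2T^2\le s_*^3/\lambda\le nT$. Using also $1/\lambda\ge s_*$, we get

$$
n\theta^2=\min\Big\{\frac{sL}h,\frac n{s^2}\Big\}\ge\min\Big\{\frac{\sqrt{s_*/\lambda}}{c^2},\sqrt{\frac nh}\Big\}\ge\frac{s_*}{c^2}\ge168 .
$$

In particular $q\ge64mn\theta^2\ge m$, and (6) is at least $\theta^2/2$.

For the benchmark, $a^2=h/m$, $\ sm/h\le L$ and $q\le65sL$ give

$$
\|w_\omega\|^2=2\theta^2\Big(\frac{s^2m}{4h}+q\Big)\le131\,sL\theta^2=262\,Lb\theta .
$$

Hence $\nu\le b\theta/19$. With $f_-=b/2$ and $f_+=3b/2$, expression (7) is at most

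$$
\frac{81}{4n}+\frac{36\nu^2}{b^2}\le\frac{\theta^2}8+\frac{\theta^2}{10}\le\frac{\theta^2}4 .
$$

We conclude that

$$
\mathfrak M(\gamma)\ge\frac{m\theta^2}{4T}=\frac{sL}{4nT}\ge\frac{s_*}{4c^2\lambda nT}.\qquad∎
$$

**Remark.** If $s<L$ in Case 2, then $m=Ls^3/n$ and $b=\frac12$. The environments which produce the exponents $2/3$ and $3/4$ thus have outputs in $\{0,1\}$, and lie within the setting of [9].

## F PROOFS OF PROPOSITIONS 9 AND 10

**Proof of Proposition 9.** Let $m=\lfloor1/\lambda\rfloor$, $q=\lceil8/\lambda\rceil$ and $p=1/(2\max\{m,T\})$. Take orthonormal vectors $e_{l,j}$ for $l\le m$ and $j\le q$, and draw $j_1,\dots,j_m$ independently and uniformly. For each $l$, the environment gives probability $p$ to the point mass at $(e_{l,j_l},1)$. The remaining probability goes to the point mass at $(0,0)$. Then $\|C_\rho\|_\infty=p\le1/T$.

On task $l$, the risk of $A_D$ is $(1+k_l)^{-2}$, where $k_l=e_{l,j_l}^\top De_{l,j_l}$. The matrix $\sum_le_{l,j_l}e_{l,j_l}^\top$ belongs to $\mathfrak D_\lambda$, so $\mathcal E(D_*)\le mp/4$.

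With probability at least $1-Tp\ge\frac12$, task $l$ is absent from the training sample. Given this event, $j_l$ is uniform and independent of $\hat D$. The conditional mean of $k_l$ for $\hat D$ is then at most $1/(\lambda q)\le\frac18$. Since $(1+k)^{-2}\ge1-2k$, the conditional expected risk on task $l$ is at least $\frac34$. Averaged over $j_1,\dots,j_m$, the expected excess transfer risk is therefore at least

$$
mp\Big(\frac38-\frac14\Big)=\frac1{16}\min\Big\{1,\frac mT\Big\}\ge\frac1{32}\min\Big\{1,\frac1{\lambda T}\Big\}.\qquad∎
$$

**Proof of Proposition 10.** By Prop. 1, $\Lambda_Z(D+\alpha I)\ge\Lambda_Z(D)-\alpha$. Hence $F_Z=\Lambda_Z\ge\mathcal L_Z$ when $\tau=2$. Props. 6 and 7, with $s=1/\lambda$ and $U=(s+2)D_*$, give with probability at least $1-\delta$

$$
\mathbb E_Z\mathcal L_Z(\bar D_T)\le\mathcal E(D_*)+\frac{20B\log(12T/\delta)}T .
$$

We bound the remaining gap by the stability argument of [5]. Fix $D$ and put $\phi_i=D^{1/2}x_i$. Then $A_D(Z)=D^{1/2}v$, where $v$ minimizes $\frac1n\sum_i(y_i-v^\top\phi_i)^2+\|v\|^2$. Comparison with $0$ gives $\|v\|\le1$. On the range of the resulting predictions, the loss is $G$-Lipschitz with $G=2(1+\sqrt{\operatorname{tr}D})$.

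Let $v'$ be the minimizer when the first example is replaced by an independent copy from $\mu$, with feature vector $\phi_1'$. Adding the strong convexity inequalities of the two problems gives

$$
2\|v-v'\|^2\le\frac Gn\big(\|\phi_1\|+\|\phi_1'\|\big)\|v-v'\| .
$$

By exchangeability,

$$
\mathcal E(D)-\mathbb E_Z\mathcal L_Z(D)=\mathbb E\big[(y_1-v'^\top\phi_1)^2-(y_1-v^\top\phi_1)^2\big]\le\frac{G^2}{2n}\,\mathbb E\big[\|\phi_1\|(\|\phi_1\|+\|\phi_1'\|)\big]\le\frac{G^2\langle D,C_\rho\rangle}n .
$$

Apply this to $D=\bar D_T$, whose trace is at most $5B\le15/\lambda^2$. ∎
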